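# Extremes of the Error Process Indexed by Bandwidth Matrices: A Gumbel Law and up to $d-1$ Big Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest standardized error of the $d$-variate local linear estimator at a fixed interior point, $d\ge2$. The bandwidth matrix is $hH$, where $h\asymp n^{-1/(d+4)}$ and $H$ runs over all matrices with norm at most one and determinant at least $1/T$. We assume a smooth location-scale model with more than two moments and a spherical, unimodal, compactly supported Lipschitz kernel. We let $T\to\infty$ while every window keeps a power of $n$ observations. The studentized maximum has a Gumbel limit with explicit constants, and the maximizing shape has an explicit limit law. The maximum is of size $\sqrt{2(d-1)\log T}$, against $\sqrt{2d\log\log T}$ for diagonal matrices. Without studentization, regularly varying errors cause a phase transition, at which the maximum adds a random number $j\le d-1$ of outliers to a Gaussian extreme of size $\sqrt{2(d-1-j)\log T}$. At a saddle point, using only matrices that cancel the leading bias reduces the studentized maximum to $2\sqrt{\log\log T}$ if $d=2$, and leaves it unchanged to first order if $d\ge3$.

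*AMS subject classifications:* primary 62G08; secondary 60G70, 62G15.

*Key words and phrases:* bandwidth matrix; Darling–Erdős theorem; error process; heavy tails; local linear smoother; simultaneous confidence intervals.

## 1. INTRODUCTION

Local regression on several covariates is tuned by a matrix. Its determinant fixes the variance of the estimator, while the shape and orientation of the window remain free and are often chosen after looking at the data.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, $d\geq 2$, with design density $f$ and regression function $m$. Fix a point $x$ and put $h=h_0n^{-1/(d+4)}$, $h_0>0$. The local linear estimator $\hat m_n(H)=\sum_iw_i(H)Y_i$ (Ruppert and Wand [16]) is the intercept $a$ in the minimizer of
$$\sum_i\{Y_i-a-b^\top(X_i-x)\}^2\,K\big((hH)^{-1}(X_i-x)\big).$$

Cristóbal and Alcalá [6] proved that the error process $n^{2/(d+4)}\{\hat m_n(H)-m(x)\}$ converges weakly on compact sets of regular matrices. Hence a data-driven matrix with a regular nonrandom limit can be treated as if it were fixed. Their discussion of the bias also gives a reason to leave compact sets. At a saddle point, the matrices that cancel the leading bias (see also Terrell and Scott [20]) include arbitrarily flat ellipsoids.

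We therefore ask how large the standardized error can become when the window is allowed to degenerate, and which matrix makes it largest. We take the maximum over
$$\mathfrak H_T=\{H:\ \|H\|\le1,\ \det H\ge1/T\},\qquad T=T_n\to\infty,$$
where $\|\cdot\|$ is the operator norm.

Under the assumptions of Section 2, the answer is governed by thin windows around hyperplanes through $x$. About $T^{d-1}$ of them are nearly independent, which leads to a Gumbel law at level $\sqrt{2(d-1)\log T}$. A hyperplane can also be passed through any $j\le d-1$ observations, and it then keeps $d-1-j$ degrees of freedom. With heavy tails, a single window can thus collect several outliers together with a Gaussian extreme.

The closest result is that of Armstrong and Kolesár [2] for a scalar bandwidth and bounded summands. They observed that the limit process is stationary in $\log h$, and obtained a law of Darling–Erdős type [7], with an iterated logarithm. Dony and Einmahl [8] give almost sure bounds for scalar bandwidths. Shafie, Sigal, Siegmund and Worsley [18] approximated the tail of a planar Gaussian field indexed by location, scale and rotation over a fixed compact set. Gumbel limits are known for Gaussian scans over axis-parallel rectangles (Sharpnack and Arias-Castro [19]) and for rescaled manifolds (Qiao [15]). These do not cover the space of matrices, whose volume grows exponentially with the radius.

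That an unknown orientation costs a logarithm in pointwise minimax rates is known from Goldenshluger and Lepski [9], Lepski and Rebelles [11] and Serdyukova [17]. Our subject is the limit distribution of the error itself. For increments of a heavy-tailed random walk, Mikosch and Račkauskas [12] found a Fréchet limit caused by one jump. Our critical limit is closer in form to the energy–entropy problems for heavy-tailed polymers (Auffinger and Louidor [3]). The blocking and comparison scheme in the Gaussian step is classical [4, 10].

Section 2 gives the assumptions and treats the limiting Gaussian field. Section 3 states the results for the estimator and the lemmas behind them. All proofs are in Section 4.

## 2. THE SPACE OF BANDWIDTH MATRICES

Write $\mathbb B$ for the unit ball, and put $R(K)=\int K^2$, $N=nh^df(x)$ and $k=N/T$. The smallest windows hold of order $k$ observations. The following conditions are assumed throughout.

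On the kernel:

**(W)** $K$ is a Lipschitz probability density which vanishes outside $\mathbb B$ and is a nonincreasing function of $|u|$.

On the design:

**(D)** $f$ is Lipschitz near $x$, and $f(x)>0$.

On the regression model:

**(R)** $Y=m(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$, $\mathrm E\varepsilon=0$, $\mathrm E\varepsilon^2=1$ and $\mathrm E|\varepsilon|^p<\infty$ for some $p>2$. Near $x$, $m$ is of class $C^2$ and $\sigma$ is positive and Lipschitz.

On the range of matrices:

**(H)** $T\to\infty$, and $k\ge N^\gamma$ for some $\gamma>0$.

The product kernels allowed in [6] are not treated. The letters $c,C$ denote positive constants which may change from line to line, and "w.h.p." means with probability tending to one.

By (W), the estimator depends on $H$ only through $\Sigma=HH^\top$. We identify $H$ with the Cholesky factor of $\Sigma$. The index space is then the group $\mathcal P$ of lower triangular matrices with positive diagonal, of dimension $D=d(d+1)/2$. It carries the left invariant metric and measure
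$$\rho(A,B)=\log\max\{\|A^{-1}B\|,\|B^{-1}A\|\},\qquad d\nu=(\det\Sigma)^{-(d+1)/2}\prod_{i\le j}d\Sigma_{ij}.$$
Thus $\rho(A,B)\le a$ means $e^{-a}A\mathbb B\subset B\mathbb B\subset e^aA\mathbb B$. The ball of radius $a$ about $I$ is $\{e^{-2a}I\le\Sigma\le e^{2a}I\}$. So balls have measure of order $a^D$ for bounded $a$, and at most $Ce^{Ca}$ in general.

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Sigma$, and describe the shape of $H$ by
$$\Phi_T(H)=(s_1,\dots,s_{d-1},\,T\det H).$$
Then $\mathfrak H_T=\Phi_T^{-1}(\mathcal E)$, where $\mathcal E=\{1\ge s_1\ge\dots\ge s_{d-1}>0,\ y\ge1\}$. Let $\Pi$ be the probability on $\mathcal E$ with density proportional to
$$y^{-d}\prod_{i<j<d}(s_i-s_j).$$
A Borel set $E\subset\mathcal E$ is called *regular* if its boundary is Lebesgue null.

**LEMMA 2.1.** *We have $\nu(\mathfrak H_T)\le v_dT^{d-1}$ for all $T\geq1$, and $\nu(\Phi_T^{-1}E)/T^{d-1}\to v_d\Pi(E)$ for Borel $E\subset\mathcal E$, where*
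$$v_d=\frac{2\pi^{D/2}}{(d-1)\,(d-1)!\,\prod_{j=1}^d\Gamma(j/2)}\ \prod_{i<j<d}\frac{j-i}{j+i}.$$

Put $\psi_H(u)=K(H^{-1}u)/\sqrt{R(K)\det H}$. After centering and standardization, the limit process of [6] is the Gaussian field $Z$ with covariance $r(A,B)=\int\psi_A\psi_B$. Its law is invariant under left translations of $\mathcal P$. Define
$$J=\frac{\int(u^\top\nabla K)^2}{R(K)},\qquad 
\kappa=\frac{2^{1-d(d+3)/4}}{(2\pi)^{(D+1)/2}}\Big(\frac{2J}{d(d+2)}\Big)^{(D-1)/2}\Big(\frac Jd-\frac d4\Big)^{1/2}.$$

**LEMMA 2.2.** (i) *$0\le r(A,B)\le Ce^{-\rho(A,B)/2}$, and $\sup_{\rho(A,B)\ge a}r(A,B)<1$ for every $a>0$.*

(ii) *$Z$ has a continuous version. With suprema taken within any ball of radius one,*
$$P(\sup|Z|>C+u)\le2e^{-u^2/2},\qquad P\Big(\sup_{\rho(A,B)\le\delta}|Z(A)-Z(B)|>\sqrt\delta\Big)\le Ce^{-c/\delta}\qquad(u,\delta>0).$$

(iii) *$\kappa>0$, and if $Q\subset\mathcal P$ is a diffeomorphic image of a closed $D$-dimensional box, then*
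$$P(\sup_Q|Z|>u)\sim\kappa\,\nu(Q)\,u^{D-1}e^{-u^2/2},\qquad u\to\infty.$$

These lemmas suggest the critical values $u_T(z)>0$ given by
$$u_T(z)^2=\ell+(D-1)\log\ell+2\log(\kappa v_d)+2z,\qquad \ell=2(d-1)\log T.\tag{2.1}$$
For the bivariate Epanechnikov kernel, $J=4$ and $\kappa v_2=\sqrt3/(8\pi)$.

**THEOREM 2.1.** *For disjoint regular sets $E_1,E_2$ and real $z_1,z_2$, as $T\to\infty$,*
$$P\Big(\sup_{\Phi_T^{-1}E_i}|Z|\le u_T(z_i),\ i=1,2\Big)\to\exp\{-\Pi(E_1)e^{-z_1}-\Pi(E_2)e^{-z_2}\}.$$

## 3. EXTREMES OF THE ERROR PROCESS

We divide the error either by its asymptotic standard deviation or by a standard error computed from residuals:
$$S_n(H)=\sqrt{\frac{N\det H}{R(K)\sigma^2(x)}}\,\{\hat m_n(H)-m(x)\},\qquad S_n^*(H)=\frac{\hat m_n(H)-m(x)}{\hat s_n(H)},$$
where $\hat s_n^2(H)=\sum_iw_i(H)^2\{Y_i-\hat m_n(I)\}^2$. The proofs show that w.h.p. both processes are defined and continuous on $\mathfrak H_T$. For $S_n$ we shall use the tail condition

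**(M)** $N\,P(|\varepsilon|>a\sqrt{k\log T})\to0$ for every $a>0$.

It follows from (H) if $\varepsilon$ has all moments, as is assumed in [6]. The symbol $\tilde S_n$ stands for $S_n^*$, and also for $S_n$ when (M) holds.

**THEOREM 3.1.** *Assume* (W), (D), (R) *and* (H). *For every real $z$,*
$$P\Big(\max_{\mathfrak H_T}|\tilde S_n|\le u_T(z)\Big)\to\exp(-e^{-z}).$$
*If $\hat H$ attains the maximum, then $\Phi_T(\hat H)$ converges in law to $\Pi$.*

The worst window therefore has $d-1$ axes of order $h$ and one of order $h/T$. Also, the intervals $\hat m_n(H)\pm u_T(z)\hat s_n(H)$ cover $m(x)$ simultaneously over $\mathfrak H_T$ with limiting probability exactly $\exp(-e^{-z})$. They remain valid after any data-driven choice of $H\in\mathfrak H_T$, with no bias correction.

Next we describe $S_n$ when (M) may fail. Suppose that

**(V)** $P(|\varepsilon|>t)$ is regularly varying with index $-\alpha$, $\alpha>2$, and $P(\pm\varepsilon>t)/P(|\varepsilon|>t)\to q_\pm$.

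Choose $a_n$ with $NP(|\varepsilon|>a_n)\to1$. The two competing scales are
$$g_n=\sqrt{2\log T},\qquad b_n=\frac{a_n\,(\int K^\alpha)^{1/\alpha}}{\sqrt{R(K)\,k}}.$$
Let $(\Gamma_i^+)$ and $(\Gamma_i^-)$ be the arrival times of two independent unit rate Poisson processes, and put $\chi_i^\pm=(q_\pm/\Gamma_i^\pm)^{1/\alpha}$.

**THEOREM 3.2.** *Assume* (W), (D), (R), (H) *and* (V). *Let $M_n=\max_{\mathfrak H_T}|S_n|$, and suppose $b_n/g_n\to\lambda\in[0,\infty]$.*

(i) *If $\lambda=0$, then* (M) *holds, and $M_n$ obeys the Gumbel law of Theorem 3.1.*

(ii) *If $0<\lambda<\infty$, then*
$$\frac{M_n}{g_n}\ \xrightarrow{\mathcal L}\ \max_\pm\ \max_{0\le j\le d-1}\Big\{\sqrt{d-1-j}+\lambda\sum_{i=1}^j\chi_i^\pm\Big\}.$$

(iii) *If $\lambda=\infty$, then $M_n/b_n\xrightarrow{\mathcal L}\max_\pm\sum_{i=1}^{d-1}\chi_i^\pm$.*

Passing to subsequences, we see that under (V) condition (M) is necessary as well as sufficient for $M_n$ to obey the Gumbel law of Theorem 3.1. The expression in braces is concave in $j$, and each $j\in\{0,\dots,d-1\}$ is optimal with positive probability. The limit in (ii) has an atom at $\sqrt{d-1}$, of mass $\exp\{-\lambda^\alpha(\sqrt{d-1}+\sqrt{d-2})^\alpha\}$.

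The last theorem concerns smaller families. Let $\mathcal H_m$ be the Hessian of $m$ at $x$.

**THEOREM 3.3.** *Assume* (W), (D), (R) *and* (H).

(i) *Fix a regular matrix $G$, and let $\mathfrak D_T$ consist of those $H\in\mathfrak H_T$ for which $HH^\top=G\Delta G^\top$ with $\Delta$ diagonal. Then $\max_{\mathfrak D_T}|\tilde S_n|=(1+o_P(1))\sqrt{2d\log\log T}$.*

(ii) *Suppose $\mathcal H_m$ has eigenvalues of both signs (Case II of* [6]*), and let $\mathfrak Z_T=\{H\in\mathfrak H_T:\operatorname{trace}(H^\top\mathcal H_mH)=0\}$. Then*
$$\max_{\mathfrak Z_T}|\tilde S_n|=(1+o_P(1))\times\begin{cases}2\sqrt{\log\log T},&d=2,\\ \sqrt{2(d-1)\log T},&d\ge3.\end{cases}$$

### *Decomposition of the Process*

Put $U_i=(X_i-x)/h$ and $\delta=1/\log N$. Let $\mathcal C$ be a maximal $\delta$-separated subset of $\mathfrak H_T$. Divide $\mathfrak H_T$ into *cells* by assigning each $H$ to a nearest $A\in\mathcal C$.

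Write $\mu(t)=\mathrm E(\varepsilon\mid|\varepsilon|\le t)=O(t^{1-p})$. Truncation levels $(t_A)_{A\in\mathcal C}$ are *admissible* if, for some $c>0$,
$$N^c\le t_A\le N,\qquad \sqrt{N\det A}\,|\mu(t_A)|\le N^{-c}.$$
For $H$ in the cell of $A$, define
$$\varepsilon_i'=\{\varepsilon_i-\mu(t_A)\}\mathbf 1\{|\varepsilon_i|\le t_A\},\qquad L_n(H)=N^{-1/2}\sum_i\psi_H(U_i)\varepsilon_i',$$
$$\zeta_i(H)=N^{-1/2}\psi_H(U_i)\varepsilon_i,\qquad \beta(H)=t_A/\sqrt{N\det A}.$$
The summands of $L_n(H)$ are centered and bounded by $C\beta(H)$. The set of *outliers* of $H$ is
$$\mathcal O(H)=\{i:\ U_i\in2A\mathbb B,\ |\varepsilon_i|>t_A\}.$$
Its expected size $\pi_A$ satisfies
$$\pi_A\le CN\det A\;P(|\varepsilon|>t_A),\qquad P(\#\mathcal O(A)\ge j)\le\pi_A^j.\tag{3.1}$$

**LEMMA 3.1.** *For admissible levels, w.h.p. and uniformly in $H\in\mathfrak H_T$,*
$$S_n(H)=L_n(H)+\sum_{i\in\mathcal O(H)}\{1+O(N^{-c})\}\zeta_i(H)+O\big(\sqrt{\det H}\big)+O\big(N^{-c}\{1+\beta(H)\}\big).$$

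The next lemma says that windows with outliers are too few for the truncated process to reach its full height on them.

**LEMMA 3.2.** *Take admissible levels and fix $j\ge0$. Suppose that $0\le y_n\le C\log N$ and $e^{-y_n}\sum_{A\in\mathcal C}\pi_A^j\to0$. Then w.h.p. every $H$ with $\#\mathcal O(H)\ge j$ satisfies*
$$|L_n(H)|\le\sqrt{2y_n}+C\beta(H)\log N+o(1).$$

### *Gaussian Approximation*

For the next two lemmas fix $\omega\in(1/p,1/2)$ and take
$$t_A=(N\det A)^\omega.\tag{3.2}$$
Since $N\det A\ge N^\gamma$, these levels are admissible, and $\beta(H)$ and $\pi_A$ are uniformly $O(N^{-c})$.

**LEMMA 3.3.** *For nonrandom sets $\mathfrak A_1,\mathfrak A_2\subset\mathfrak H_T$ and a process $\Xi$, write $F_\Xi(u_1,u_2)=P(\sup_{\mathfrak A_i}|\Xi|\le u_i,\ i=1,2)$. Uniformly in the sets and in $u_1,u_2$,*
$$F_Z(u_1-N^{-c},u_2-N^{-c})-o(1)\le F_{L_n}(u_1,u_2)\le F_Z(u_1+N^{-c},u_2+N^{-c})+o(1).$$

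**LEMMA 3.4.** *W.h.p. the following hold for all $H\in\mathfrak H_T$.*

(i) *If $\mathcal O(H)=\emptyset$, then $|\tilde S_n(H)-L_n(H)|\le C\sqrt{\det H}+N^{-c}$.*

(ii) *If $\mathcal O(H)\ne\emptyset$, then $|\tilde S_n(H)|$ and $|L_n(H)|$ are both at most $(1-c)\sqrt\ell$.*

## 4. AUXILIARY RESULTS AND PROOFS

### *Results Quoted from the Literature*

Besides the inequalities of Bernstein, Borell, Dudley and Slepian (see [1] for the last three), we use the following facts.

**(F.1)** (Piterbarg [14, Theorem 7.1], with exponent two.) Let $\Xi$ be a continuous centered Gaussian field with unit variance on a closed box in $\mathbb R^D$. Suppose that its correlation is less than one at distinct points, and equals $1-\frac12q_t(t_1-t_2)(1+o(1))$ as $t_1,t_2\to t$, for a continuous Riemannian metric $q$. Then
$$P(\sup\Xi>u)\sim(2\pi)^{-(D+1)/2}\operatorname{Vol}_q\,u^{D-1}e^{-u^2/2},$$
where $\operatorname{Vol}_q$ is the volume of the box in that metric.

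**(F.2)** (Leadbetter, Lindgren and Rootzén [10, Lemma 11.1.2].) Let two standardized Gaussian vectors have correlations $r_{ij}$ and $r'_{ij}$, and put $\bar r_{ij}=\max(|r_{ij}|,|r_{ij}'|)$. Their probabilities of a box $\prod[-u_i,u_i]$ with all $u_i\ge u>0$ differ by at most
$$\sum_{i<j}|r_{ij}-r_{ij}'|\,(1-\bar r_{ij}^2)^{-1/2}\exp\{-u^2/(1+\bar r_{ij})\}.$$

**(F.3)** (Chernozhukov, Chetverikov and Kato [5, Proposition 2.1].) Consider a sum of $n\geq4$ independent centered vectors in $\mathbb R^M$, $M\geq3$. Suppose that the coordinates of the summands are bounded by $\beta$, and that those of the sum have variances in $[1/2,2]$. Then the probability of any rectangle differs from its value under the centered Gaussian law with the same covariance by at most $C\{\beta^2\log^7(Mn)\}^{1/6}$.

**(F.4)** (A consequence of Slepian's inequality.) If $M\to\infty$ centered jointly Gaussian variables have, uniformly, variances $1+o(1)$ and covariances $o(1)$, then their maximum is at least $(1-o_P(1))\sqrt{2\log M}$.

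### *Results on the Space of Matrices*

*Proof of Lemma 2.1.* Lebesgue measure on $\Sigma$ induces the density $c_d\prod_{i<j}(s_i-s_j)$ on the ordered eigenvalues, with $c_d=\pi^{D/2}/\prod_{j\le d}\Gamma(j/2)$ (Muirhead [13, Theorem 3.2.17]). Substitute $s_d=y^2/(T^2s_1\cdots s_{d-1})$. The image of $\nu$ under $\Phi_T$ then has density
$$2c_d\,T^{d-1}\,y^{-d}\prod_{i<j<d}(s_i-s_j)\ \prod_{i<d}(1-s_d/s_i)_+ .\tag{4.1}$$
The last product increases to one as $T\to\infty$. The result follows by monotone convergence and the following case of Selberg's integral:
$$\int_{1>s_1>\dots>s_{d-1}>0}\ \prod_{i<j}(s_i-s_j)\,ds=\frac1{(d-1)!}\prod_{i<j<d}\frac{j-i}{j+i}.\qquad∎$$

For $v\le1$, the open balls of radius $\delta/2$ about the points $A\in\mathcal C$ with $\det A\ge v$ are disjoint and lie in $e\,\mathfrak H_{e^{2d}/v}$. So there are at most $C\delta^{-D}v^{-(d-1)}$ such points. Summing over dyadic ranges of the determinant gives
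$$\sum_{A\in\mathcal C}(\det A)^j\le N^{o(1)}T^{d-1-j}\quad(0\le j\le d-1),\qquad \sum_{A\in\mathcal C,\ \det A\le v}(\det A)^d\le N^{o(1)}v.\tag{4.2}$$

*Proof of Lemma 2.2.* (i) Let $\lambda_i$ be the singular values of $B$. The volume of $\mathbb B\cap B\mathbb B$ is at most $2^d\prod\min(1,\lambda_i)$. Hence
$$r(I,B)\le C\prod_i\min(\lambda_i,1/\lambda_i)^{1/2}\le Ce^{-\rho(I,B)/2}.$$
Since $\int uu^\top\psi_B^2$ is a fixed multiple of $BB^\top$, we have $r(I,B)<1$ for $B\ne I$. Continuity and invariance complete the argument.

(ii) The Cholesky map is a diffeomorphism, so $\|A^{-1}B-I\|\asymp\rho(A,B)$ on bounded ranges of $\rho$. As $K$ is Lipschitz, $\|\psi_A-\psi_B\|_2\le C\rho(A,B)$. Now apply the inequalities of Dudley and Borell.

(iii) By dominated convergence, $H\mapsto\psi_H\in L^2$ is differentiable at $I$. Its derivative in the direction $\dot H$ is
$$-\nabla K^\top Su-\tfrac12(\operatorname{trace}S)K,\qquad S=(\dot H+\dot H^\top)/2,$$
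divided by $\sqrt{R(K)}$. The action of $\mathcal P$ on $L^2$ is unitary and strongly continuous, so the map is $C^1$ everywhere and induces an invariant form $q$.

For $\theta$ uniform on the sphere, $\mathrm E(\theta^\top S\theta)^2=\{2\operatorname{trace}S^2+(\operatorname{trace}S)^2\}/\{d(d+2)\}$. Also $\int K\,\nabla K^\top Su=-\frac12R(K)\operatorname{trace}S$. Therefore
$$q(S)=J\,\frac{2\operatorname{trace}S^2+(\operatorname{trace}S)^2}{d(d+2)}-\frac{(\operatorname{trace}S)^2}4 .$$
Relative to the Frobenius norm, $q$ has the eigenvalue $2J/\{d(d+2)\}$ on traceless matrices, and $J/d-d/4$ on multiples of $I$. The latter is positive, for otherwise $K$ would be homogeneous of degree $-d/2$.

To first order $\Sigma=I+2S$. The Frobenius volume element of $S$ is thus $2^{d(d-1)/4-D}\,d\nu$ at $I$, and (F.1) gives the one-sided tail with constant $\kappa/2$. Finally, $r\ge0$ gives $\operatorname{Var}\{Z(A)-Z(B)\}\le2$. By Borell's inequality, the event that $\sup_QZ>u$ and $\inf_QZ<-u$ has probability at most $e^{-u^2+O(u)}$, which is negligible. ∎

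**LEMMA 4.1.** *Let $\theta$ range over a cap of fixed size in a great sphere of dimension $l\ge1$. Suppose that the matrices $H_\theta$ satisfy*
$$c(\mathbb B\cap\theta^\perp)\subset H_\theta\mathbb B\subset\{u:|\theta^\top u|\le C/T\}.$$
*Then there are $T^{l-o(1)}$ of them whose mutual correlations $r$ are uniformly $o(1)$.*

*Proof.* If $\theta$ and $\theta'$ make an angle $\phi$, some unit vector $v\perp\theta'$ has $|\theta^\top v|=\sin\phi$. Since $cv\in H_{\theta'}\mathbb B$, we get $\exp\rho(H_\theta,H_{\theta'})\ge cT\sin\phi/C$. Choose points with $\sin\phi\ge(\log T)/T$ for all pairs, and use Lemma 2.2(i). ∎

### *Extremes of the Gaussian Field*

*Proof of Theorem 2.1.* We first tile $\mathcal P$ by translates of one small set. Fix a small $\epsilon>0$. Let $Q$ be the set of products $VA$, where $V$ is unit lower triangular with entries below the diagonal in $[0,\epsilon)$, and $A$ is diagonal with entries in $[1,e^\epsilon)$. Let $G$ run over the products $A_0V_0$, where $A_0$ is diagonal with entries in $e^{\epsilon\mathbb Z}$, and $V_0$ is unit lower triangular with entries below the diagonal in $\epsilon\mathbb Z$.

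Each $H\in\mathcal P$ is uniquely of the form $A_0V_0VA$. Indeed, its diagonal determines $A_0$ and $A$, and the $(i,j)$ entries of $V_0$ and $V$ are then found by induction on $i-j$. So the tiles $GQ$ partition $\mathcal P$. Their common diameter tends to zero with $\epsilon$.

By Lemma 2.2(iii) and (2.1), for any fixed image $Q'$ of a box,
$$P\Big(\sup_{GQ'}|Z|>u_T(z)\Big)\sim\frac{\nu(Q')\,e^{-z}}{v_dT^{d-1}},\tag{4.3}$$
and the left side does not depend on $G$. Write $o_\epsilon$ for terms whose upper limit in $T$, in absolute value, tends to zero with $\epsilon$. We make three reductions.

First, each coordinate of $\log\Phi_T$ is $d$-Lipschitz for $\rho$. A tile that meets both $\Phi_T^{-1}E_i$ and its complement is therefore mapped into a small logarithmic neighborhood of $\partial E_i$. By (4.1) and dominated convergence, such tiles have total measure $o_\epsilon T^{d-1}$. By (4.3), discarding them changes the probability by $o_\epsilon$.

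Second, replace $Q$ by the image $Q'\subset\operatorname{int}Q$ of a slightly smaller closed box, with $\nu(Q\setminus Q')\le\epsilon\nu(Q)$. The closure of $Q\setminus Q'$ splits into finitely many images of boxes, so by (4.3) this also costs $o_\epsilon$. Distinct sets $GQ'$ are at distance at least $\rho(Q',Q^c)>0$. Their mutual correlations are thus at most some $r_0<1$.

Third, replace $Q'$ by an $\ell^{-2}$-net of it with $O(\ell^{2D})$ points. By Lemma 2.2(ii), the supremum over one tile drops by at most $1/\ell$, except with probability $Ce^{-c\ell^2}=o(T^{1-d})$. Since $u_T(z)+1/\ell=u_T(z+o(1))$, relation (4.3) holds for the net as well. The total cost of this step is therefore $o(1)$.

We are left with $T^{d-1+o(1)}$ points. If different tiles were independent, Lemma 2.1 and (4.3) would give the stated limit up to $o_\epsilon$. We compare with that case by (F.2), using $u_T(z_i)^2\sim2(d-1)\log T$.

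Each point has at most $T^{Ca+o(1)}$ others within distance $a\log T$. Such pairs, taken from different tiles, contribute at most
$$T^{\,d-1+Ca-2(d-1)/(1+r_0)+o(1)},$$
which tends to zero if $a>0$ is small. The remaining pairs have correlation at most $CT^{-a/2}$. They contribute at most $T^{2(d-1)}\,T^{-a/2}\,T^{-2(d-1)+o(1)}\to0$. Let $\epsilon\to0$. ∎

### *Proofs of the Lemmas of Section 3*

By (D), for $g\geq0$ supported in $2\mathbb B$ we have $n\mathrm Eg(U_1)=N\{1+O(h)\}\int g$. Note also that $h\asymp N^{-1/4}$ and $\log n\asymp\log N$.

**LEMMA 4.2.** *Let $\xi_i(H)=\xi_{n,H}(U_i,\varepsilon_i)$ vanish for $U_i\notin\mathbb B$, and be $N^C$-Lipschitz in $H$ on each cell. Suppose that $|\xi_i(H)|\le b$ and $n\mathrm E\xi_1(H)^2\le s^2$, where $b$ and $s$ may depend on the cell. Then w.h.p., for all $H\in\mathfrak H_T$,*
$$\Big|\sum_i\{\xi_i(H)-\mathrm E\xi_i(H)\}\Big|\le C\big(s\sqrt{\log N}+b\log N\big)+N^{-1}.$$

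*Proof.* Take an $N^{-C'}$-net in each cell. By (4.2) there are $N^{O(1)}$ points in all, so Bernstein's inequality and a union bound apply to them. W.h.p. at most $CN$ of the $U_i$ lie in $\mathbb B$. For large $C'$, passing to the net then costs at most $N^{-1}$. ∎

*Proof of Lemma 3.1.* Put $\mathbf z_i=(1,(H^{-1}U_i)^\top)^\top$ and $\mu_2=\int u_1^2K$. By Lemma 4.2 and (H), w.h.p. and uniformly,
$$(N\det H)^{-1}\sum_iK(H^{-1}U_i)\,\mathbf z_i\mathbf z_i^\top=\operatorname{diag}(1,\mu_2,\dots,\mu_2)+O(N^{-c}).\tag{4.4}$$
Inverting this matrix gives
$$w_i(H)=\frac{K(H^{-1}U_i)}{N\det H}\{1+\mathbf a(H)^\top\mathbf z_i\},\qquad\sup_H|\mathbf a(H)|=O(N^{-c}).\tag{4.5}$$
The weights reproduce affine functions, and $\sum|w_i|\le C$. So $m$ contributes $O(h^2\sqrt{N\det H})=O(\sqrt{\det H})$ to $S_n(H)$. With $\tau_i=\sigma(X_i)/\sigma(x)$, which is $1+O(h)$ in the window, the rest of $S_n(H)$ is
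$$N^{-1/2}\sum_i\psi_H(U_i)\{1+\mathbf a(H)^\top\mathbf z_i\}\tau_i\varepsilon_i .$$

Substitute $\varepsilon_i=\varepsilon_i'+\mu(t_A)\mathbf 1\{|\varepsilon_i|\le t_A\}+\varepsilon_i\mathbf 1\{|\varepsilon_i|>t_A\}$. The third part gives the sum over $\mathcal O(H)$, because $H\mathbb B\subset2A\mathbb B$. The second is $O(N^{-c})$ by (4.4) and admissibility. The first equals
$$L_n(H)+N^{-1/2}\sum_i\psi_H(U_i)(\tau_i-1)\varepsilon_i'+\mathbf a(H)^\top N^{-1/2}\sum_i\psi_H(U_i)\,\mathbf z_i\tau_i\varepsilon_i'.$$
By Lemma 4.2, the last two terms are $O(N^{-c}\{1+\beta(H)\})$. ∎

*Proof of Lemma 3.2.* Fix $A\in\mathcal C$ and $j$ indices, and condition on these being outliers of $A$. Their terms in $L_n(A)$ vanish. The other terms keep their law, and have total variance at most $1+Ch$. Bernstein's inequality, summed over the choices of indices, gives
$$P\Big(\#\mathcal O(A)\ge j,\ |L_n(A)|>\sqrt{2y_n(1+Ch)}+C\beta(A)y_n\Big)\le2\pi_A^je^{-y_n}.$$
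The sum of these bounds over $\mathcal C$ tends to zero. By Lemma 4.2, w.h.p. $|L_n(H)-L_n(A)|\le C\{\delta\sqrt{\log N}+\beta(H)\log N\}$ throughout each cell. ∎

*Proof of Lemma 3.3.* Choose an $N^{-C'}$-net in the intersection of each $\mathfrak A_i$ with each cell. For large $C'$, w.h.p. this changes the suprema of $|L_n|$ and $|Z|$ by at most $N^{-1}$. For $L_n$ we argue as in Lemma 4.2, and for $Z$ we use Lemma 2.2(ii).

The nets have $N^{O(1)}$ points, and $\beta=O(N^{-c})$. By (F.3), we may replace $L_n$ on them by a Gaussian vector $Z'$ with the same covariance. Let $W$ be an isonormal process on $L^2(du\otimes P_\varepsilon)$, and realize
$$Z(H)=W\big(\psi_H(u)\,\varepsilon\big),\qquad Z'(H)=W\Big(\psi_H(u)\sqrt{f(x+hu)/f(x)}\;\varepsilon'\Big).$$
The difference has variance at most $C\{h^2+\mathrm E(\varepsilon-\varepsilon')^2\}=O(N^{-c})$. Its maximum over the nets is therefore w.h.p. at most $N^{-c}$, for a smaller $c$. ∎

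*Proof of Lemma 3.4.* Choose $c_0\in(0,1)$ with $\pi_A\le N^{-2c_0}$ for all $A$ and large $n$. By (3.1) and (4.2), there is a constant $j_0$ such that w.h.p. no $H$ has more than $j_0$ outliers.

Apply Lemma 3.2 with $j=1$ and $y_n=(d-1-c_0)\log T$. This is allowed because $e^{-y_n}\sum\pi_A\le T^{c_0}N^{-2c_0+o(1)}\to0$, and it proves (ii) for $L_n$. Under (M), $\max_{U_i\in\mathbb B}|\varepsilon_i|=o_P(\sqrt{k\log T})$, so $\sup_{i,H}|\zeta_i(H)|=o_P(\sqrt\ell)$. Both assertions for $S_n$ now follow from Lemma 3.1.

We turn to $S_n^*$, without assuming (M). Write $S_n^*=S_n/V_n$. By (4.4) and (4.5), $\hat m_n(I)-m(x)=O_P(N^{-1/2})$. Hence w.h.p. $\{Y_i-\hat m_n(I)\}/\sigma(x)=\tau_i\varepsilon_i+O(N^{-c})$ whenever $U_i\in\mathbb B$. Then (4.4), (4.5) and Minkowski's inequality give
$$V_n(H)=\{1+O(N^{-c})\}\Big(\sum_i\zeta_i(H)^2\Big)^{1/2}+O(N^{-c}).$$
By Lemma 4.2, with $b=s^2=C\beta(H)^2$, the terms with $|\varepsilon_i|\le t_A$ add up to $1+O(N^{-c})$. Thus
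$$V_n(H)=\{1+O(N^{-c})\}\Big(1+\sum_{i\in\mathcal O(H)}\zeta_i(H)^2\Big)^{1/2}.$$
Lemma 4.2 also gives $\sup|L_n|\le C\sqrt{\log N}$ w.h.p., so (i) follows from Lemma 3.1. For (ii), the Cauchy–Schwarz inequality shows that the outliers contribute at most $2\sqrt{j_0}$ to $|S_n^*(H)|$. Therefore $|S_n^*(H)|\le\{1+o(1)\}|L_n(H)|+C$. ∎

### *Proofs of the Main Theorems*

*Proof of Theorem 3.1.* Use the levels (3.2). Theorem 2.1, with $\sqrt T$ in place of $T$, and Lemma 3.3 show that w.h.p. $|L_n(H)|\le0.8\sqrt\ell$ whenever $\det H\ge T^{-1/2}$.

Combine this with Lemma 3.4. W.h.p., at every $H\in\mathfrak H_T$, either both $|\tilde S_n|$ and $|L_n|$ are at most $(1-c)\sqrt\ell$, or
$$|\tilde S_n(H)-L_n(H)|\le CT^{-1/4}+N^{-c}=o(\ell^{-1/2}).$$
Since $u_T(z)+o(\ell^{-1/2})=u_T(z+o(1))$, Lemma 3.3 shows that Theorem 2.1 holds with $\tilde S_n$ in place of $Z$. Taking $E_1=\mathcal E$ gives the Gumbel law.

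Now let $E$ be regular with $0<\Pi(E)<1$, and take $E_1=E$, $E_2=\mathcal E\setminus E$. The two normalized suprema converge to independent Gumbel variables with locations $\log\Pi(E_1)$ and $\log\Pi(E_2)$. The first is the larger with probability $\Pi(E)$. So $P(\Phi_T(\hat H)\in E)\to\Pi(E)$. ∎

*Proof of Theorem 3.2.* Part (i) follows from regular variation and Theorem 3.1. Let $\lambda>0$, and put $e_n=g_n+b_n$. We have $a_n=N^{1/\alpha+o(1)}$ and $k\le Ca_n^2$. Hence
$$T\ge N^{1-2/\alpha-o(1)}.\tag{4.6}$$

Let $\xi_1^\pm\ge\xi_2^\pm\ge\cdots$ be the ordered values of $K(U_i)(\pm\varepsilon_i)_+/\sqrt{R(K)k}$. By dominated convergence, the expected number of them above $yb_n$ tends to $q_\pm y^{-\alpha}$. The Poisson limit theorem gives the joint convergence $(\xi_i^\pm/b_n)_{i<d}\to(\chi_i^\pm)_{i<d}$ in law. It is therefore enough to prove
$$M_n=\Psi_n+o_P(e_n),\qquad \Psi_n=\max_\pm\max_{0\le j\le d-1}\Big\{g_n\sqrt{d-1-j}+\sum_{i\le j}\xi_i^\pm\Big\}.\tag{4.7}$$

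*Truncation.* Fix a small $\eta>0$, and use the common level $t=a_nN^{-\eta}$. It is admissible, because $|\mu(t)|\le t^{1-\alpha+o(1)}$ and $(\alpha-1)/\alpha>1/2$. Moreover,
$$\pi_A\le N^{\alpha\eta+o(1)}\det A,\qquad \beta(H)\le CN^{-\eta}b_n .$$
By (4.2), Lemma 3.2 applies for each $j\le d-1$ with $y_n=(d-1-j)\log T+d\alpha\eta\log N$. Using (4.6), we obtain w.h.p.
$$|L_n(H)|\le g_n\big(\sqrt{d-1-j}+C_0\sqrt\eta\big)+o(e_n)\quad\text{whenever }\#\mathcal O(H)\ge j,\tag{4.8}$$
where $C_0$ depends only on $d$ and $\alpha$.

Call the cell of $A$ *small* if $\det A\le v:=N^{-2d\alpha\eta}$. By (3.1) and (4.2), the probability that some small cell has $d$ or more outliers is at most $N^{d\alpha\eta+o(1)}v\to0$.

*Upper bound.* W.h.p. at most $N^{2\alpha\eta}$ indices have $U_i\in\mathbb B$ and $|\varepsilon_i|>t$. Also $\max_{U_i\in\mathbb B}|\varepsilon_i|=O_P(a_n)$. On the cells that are not small we thus have, uniformly,
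$$\sum_{i\in\mathcal O(H)}|\zeta_i(H)|=O_P\big(N^{2\alpha\eta}(Tv)^{-1/2}b_n\big)=o_P(b_n),$$
by (4.6) and the smallness of $\eta$.

Now let $H$ lie in a small cell with exactly $j\le d-1$ outliers. Since $\|H\|\le1$, condition (W) gives $K(H^{-1}u)\le K(u)$. Since also $N\det H\ge k$, for either sign
$$\sum_{i\in\mathcal O(H)}(\pm\zeta_i(H))_+\le\sum_{i\le j}\xi_i^\pm .$$
Lemma 3.1 and (4.8), applied to both kinds of cells, yield $M_n\le\Psi_n+C_0\sqrt\eta\,g_n+o_P(e_n)$.

*Lower bound.* A sign with $q_\pm=0$ may be ignored, since then $\xi_1^\pm=o_P(b_n)$. By symmetry we treat the sign $+$, with $q_+>0$. Fix $j\le d-1$. If $\lambda=\infty$, then $g_n=o(e_n)$ and only $j=d-1$ needs to be considered.

Condition on the set $\mathcal I=\{i\le n:|\varepsilon_i|>t\}$ and on the observations indexed by it. Let $i_1,\dots,i_j\in\mathcal I$ carry the $j$ largest values of $K(U_i)\varepsilon_i$ within $\mathcal I$. W.h.p. they produce $\xi_1^+,\dots,\xi_j^+$, because the indices outside $\mathcal I$ produce values $O(N^{-\eta}b_n)$.

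Let $\theta$ range over the unit sphere of a $(d-j)$-dimensional subspace orthogonal to $U_{i_1},\dots,U_{i_j}$, and put
$$H_\theta=I-(1-1/T)\,\theta\theta^\top .$$
This matrix has determinant $1/T$, so it lies in a small cell by (4.6). It fixes each $U_{i_l}$. Hence $i_l\in\mathcal O(H_\theta)$ and $\zeta_{i_l}(H_\theta)=\xi_l^+$.

If $j=d-1$, there are no other outliers. Then Lemma 3.1 and (4.8) give
$$S_n(H_\theta)\ge\sum_{i\le d-1}\xi_i^+-C_0\sqrt\eta\,g_n-o_P(e_n).$$

Let $j\le d-2$ and $\lambda<\infty$, so that $e_n=O(g_n)$ and $\beta=O(N^{-\eta}g_n)$. Choose $T^{d-1-j-o(1)}$ directions by Lemma 4.1. Conditionally, $L_n$ is a sum of $n-\#\mathcal I=n(1-o_P(1))$ independent centered terms, and its covariance is $r+o_P(1)$ uniformly. By (F.3) and (F.4), one of the chosen directions satisfies
$$L_n(H_\theta)\ge g_n\{\sqrt{d-1-j}-o_P(1)\}.$$
For small $\eta$, this exceeds the bound (4.8) for $j+1$ outliers. So w.h.p. $\mathcal O(H_\theta)=\{i_1,\dots,i_j\}$, and Lemma 3.1 gives
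$$S_n(H_\theta)\ge g_n\sqrt{d-1-j}+\sum_{i\le j}\xi_i^+-o_P(e_n).$$

We have shown $|M_n-\Psi_n|\le C_0\sqrt\eta\,g_n+o_P(e_n)$ for every small $\eta$. This proves (4.7). ∎

*Proof of Theorem 3.3.* Use the levels (3.2).

(i) Represent $H\in\mathfrak D_T$ by $G\operatorname{diag}(e^{-y_1},\dots,e^{-y_d})$. Then $\rho$ is the supremum distance in $y$. The determinant constraint reads $\sum y_i\le\log T+\log|\det G|$. The norm constraint implies $\min y_i\ge-C$, and is implied by $\min y_i\ge C$.

So $\mathfrak D_T$ is covered by $O(\log^dT)$ unit balls, and it contains $(\log T)^{d-o(1)}$ points at mutual distances at least $\log\log T$. Lemma 2.2 and (F.4) give the assertion for $Z$, and Lemma 3.3 gives it for $L_n$. Only $N^{o(1)}$ cells meet $\mathfrak D_T$, and $\pi_A=O(N^{-c})$, so w.h.p. none of them has an outlier. Lemma 3.4(i) completes the proof.

(ii) If $d=2$, choose $G$ with $G^\top\mathcal H_mG=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For symmetric $\Delta$ we have $\operatorname{trace}(\mathcal H_mG\Delta G^\top)=2\Delta_{12}$. Hence $\mathfrak Z_T=\mathfrak D_T$, and (i) applies.

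Let $d\ge3$. Theorem 3.1 gives the upper bound. For the lower bound, take unit eigenvectors of $\mathcal H_m$ for one positive and one negative eigenvalue, and a unit vector $\theta_0$ orthogonal to both. For $\theta$ in a small cap about $\theta_0$, their projections $v_\pm$ on $\theta^\perp$ satisfy $\pm v_\pm^\top\mathcal H_mv_\pm\ge c$. For $s\in[0,1]$ put
$$\Sigma_{\theta,s}=\epsilon^2(I-\theta\theta^\top)+\epsilon^{-2(d-1)}T^{-2}\theta\theta^\top+\tfrac12\{s\,v_+v_+^\top+(1-s)\,v_-v_-^\top\}.$$
For fixed small $\epsilon$ and large $T$, we have $\|\Sigma_{\theta,s}\|\le1$ and $\det\Sigma_{\theta,s}\ge T^{-2}$. Moreover, $\operatorname{trace}(\mathcal H_m\Sigma_{\theta,s})$ is negative at $s=0$ and positive at $s=1$. Its zero defines a matrix $H_\theta\in\mathfrak Z_T$.

These matrices satisfy the hypothesis of Lemma 4.1 with $l=d-1$. By (F.4) and Lemma 3.3, $|L_n(H_\theta)|\ge(1-o_P(1))\sqrt\ell$ for one of them. By Lemma 3.4(ii), w.h.p. that matrix has no outlier, and Lemma 3.4(i) transfers the bound to $\tilde S_n$. ∎
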